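# Stable Compression of Kernel Means and Fisher Discriminants

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample compression scheme is stable if deleting any set of discarded examples leaves its output unchanged. We construct a randomised stable scheme whose output is, up to a small error in total variation, the sum of $m$ given vectors plus Gaussian noise of standard deviation $\tau$. It needs only a crude bound on the total length of the vectors. Each vector $v$ is retained with probability about $\min(1,\|v\|/\tau)$, which is optimal up to the square root of a logarithm. No bound depends on the dimension, which may be any finite number. Thus $k$ retained examples give the mean of bounded feature vectors to accuracy $\tilde O(1/k)$ in any fixed direction, whereas random sampling gives $1/\sqrt k$.

From this we derive a dual sparse version of regularised Kernel Fisher Discriminant Analysis (KFDA) that is a stable compression scheme. On any bounded training set of effective dimension $d$, it reproduces the fitted values of KFDA to root mean square error $\epsilon\le 1$ from $\tilde O(d/\epsilon)$ examples. For $m\ge d/\epsilon^2$ and small $\epsilon$, this is optimal in the worst case up to logarithms. All sizes are expectations, and the schemes take exponential time.

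## 1 INTRODUCTION

The discriminant of Fisher [1936] separates two classes using their means and covariances. Its kernel form, Kernel Fisher Discriminant Analysis (KFDA) [Mika et al., 1999], also estimates conditional probabilities, but in general it depends on every training example. The Support Vector Machine (SVM) behaves differently. Its solution is an expansion in a subset of the examples, it can be recomputed from that subset, and it does not move when any of the other examples are deleted. Bartlett and Tewari [2007] showed that, for kernel machines with convex margin losses, such sparsity is lost wherever conditional probabilities can be estimated.

Diethe et al. [2009] obtained a sparse KFDA by choosing basis vectors with Matching Pursuit and fitting their weights on the whole training set. They reconcile this with the result of Bartlett and Tewari by observing that all of the data are still involved. They also note that their algorithm is not a compression scheme in the traditional sense of Littlestone and Warmuth [1986]. This leaves a natural question. Can a Fisher discriminant keep its accuracy and have all three properties of the SVM, and if so, how many examples must it retain?

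The last two properties define a *stable* compression scheme [Bousquet et al., 2020]. The difficulty already appears for a mean, to which every example contributes. A random subsample of size $k$ is stable but has error $1/\sqrt k$, so it reaches the statistical accuracy $1/\sqrt m$ only by retaining a constant fraction of the data.

We prove that a stable scheme can do quadratically better, in every direction of the feature space and with no dependence on its dimension. Our schemes are randomised, their sizes are expectations, and their guarantees hold for fixed data.

- A sum of vectors $v_i$ with Gaussian noise of level $\tau$ can be produced, up to total variation $\delta$, while retaining $v_i$ with probability $\tilde O(\|v_i\|/\tau)+\delta$ (Theorem 4.4). This is nearly optimal for every vector in every data set (Proposition 5.1).
- Regularised KFDA on bounded data can be reproduced to root mean square error $\epsilon\le1$ by a kernel expansion in $\tilde O(d/\epsilon)$ stably retained examples, where $d$ is the effective dimension (Theorem 4.6). At the usual statistical accuracy $\sqrt{d/m}$, this is $\tilde O(\sqrt{dm})$ examples. The order is optimal in the worst case up to logarithms, for small $\epsilon\ge\sqrt{d/m}$ (Proposition 5.3).
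- For every compact set of feature vectors and large $m$, we determine up to logarithms the best accuracy *in norm* with which a stable scheme of a given size can return the label-weighted mean (Propositions 4.7 and 5.4).

These results concern the number of examples retained. Our algorithms search over subsets of the data and are not efficient.

Earlier work on stable compression includes the generalisation bounds of Bousquet et al. [2020], Hanneke and Kontorovich [2021] and Campi and Garatti [2023]. Without stability, small approximate compression schemes for the squared loss are known [Zhang et al., 2026]. Discrepancy methods give subsets that represent kernel means to accuracy near $1/k$ [Bansal et al., 2018, Phillips and Tai, 2020, Dwivedi and Mackey, 2021], but deleting a discarded point can change the subset. Ullah et al. [2021] couple noisy computations so that a *given* deletion rarely changes the output. We need one small set that protects the output against *all* deletions outside it. To our knowledge, no stable scheme with dimension-free accuracy $\tilde O(1/k)$ was known.

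Several of our ingredients are borrowed. The subset expansion (2) is the device of Edwards and Sokal [1988], which Maclaurin and Adams [2014] applied to likelihoods. Selection by shared random priorities appears in Broder [1997] and Li and El Gamal [2018]. The perceptron covering argument follows Zhang [2002], the preconditioner follows Kapralov et al. [2014] and Rudi et al. [2018], and the lower bounds use the method of Assouad [1983].

Section 2 fixes notation and Section 3 gives the algorithms. Section 4 proves the general bound and then specialises it to KFDA. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 PRELIMINARIES

A training set $S$ consists of examples $z_i=(x_i,y_i)$, $i\in[m]$, with $y_i\in\{-1,1\}$. We identify inputs with their feature vectors $x_i\in\mathbb R^D$. The dimension $D$ is finite but appears in no bound, so every kernel on a finite input space is covered. For $I\subseteq[m]$, the subsample $S_I$ keeps its original indices. A prime denotes transposition, $a_+=\max(a,0)$, and $\tilde O$ hides logarithmic factors.

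**Definition 2.1.** A *stable compression scheme* is an algorithm $\mathcal A$ together with a compression function $\Lambda(S_I)\subseteq I$. They share a random seed that is independent of the data. For every value of the seed, we require
$$\Lambda(S_I)\subseteq I'\subseteq I\quad\Longrightarrow\quad \Lambda(S_{I'})=\Lambda(S_I)\ \text{ and }\ \mathcal A(S_{I'})=\mathcal A(S_I).$$
Its *expected size* on $S$ is $\mathbb E|\Lambda(S)|$.

The reconstruction function is therefore $\mathcal A$ itself, run on the retained examples. Parameters such as $m$ are fixed in advance. The same seed-wise form of stability is studied for realisable classification in [arXiv:2612.23478].

Our algorithms maintain a state and use three operations.

1. *Test.* Retain every index that passes a test depending only on that indexed example, the state and the seed.
2. *Race.* Retain the index set with the best score, where the score of a set depends only on its own indexed examples, the state and the seed. Ties are broken in a fixed order.
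3. *Update.* Change the state using the seed and the examples retained so far.

Any algorithm built from these operations, and returning a function of its state, is stable. Indeed, suppose that some examples that are never retained are deleted. By induction, every test retains the same indices, every race has the same winner, and the state is unchanged.

We use the least squares form of KFDA. Put $\tilde x=(x,1)$ and $\Gamma=\operatorname{diag}(\mathbf I_D,0)$. For $\lambda>0$ define
$$A_\lambda=\frac1m\sum_i\tilde x_i\tilde x_i'+\lambda\Gamma,\qquad w^*=A_\lambda^{-1}\frac1m\sum_i y_i\tilde x_i,\qquad f^*(x)=\langle w^*,\tilde x\rangle. \tag{1}$$
The vector $w^*$ minimises $\frac1m\sum_i(y_i-\langle w,\tilde x_i\rangle)^2+\lambda w'\Gamma w$. Its first $D$ coordinates point in the regularised Fisher direction, and $(1+f^*)/2$ estimates $\mathbb P(y=1\mid x)$. Comparison with $w=0$ shows that $w^{*\prime}A_\lambda w^*\le1$ and that the mean squared residual of $f^*$ is at most $1$.

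The *leverage* of $x$ and the *effective dimension* are
$$\operatorname{lev}(x)=\tilde x'A_\lambda^{-1}\tilde x,\qquad d=\frac1m\sum_i\operatorname{lev}(x_i).$$
We have $1\le d\le m$, the lower bound coming from the unpenalised offset.

## 3 ALGORITHM

Suppose that example $i$ supplies a vector $v_i$, and let $s=\sum_i v_i$. Relative to $N(0,\tau^2\mathbf I)$, the law $N(s,\tau^2\mathbf I)$ has density proportional to $\exp(\sum_i\langle Y,v_i\rangle/\tau^2)$. If the terms of the exponent were nonnegative functions $a_i(Y)$, then the identity
$$\exp\Big(\sum_{i\in I}a_i(Y)\Big)=\sum_{\mathbf i\subseteq I}\ \prod_{i\in\mathbf i}\big(e^{a_i(Y)}-1\big) \tag{2}$$
would express this law as a mixture. Each component would depend only on the examples in $\mathbf i$, so a race could choose among them.

Adding a constant to $a_i$ does not change the law. However, $a_i$ also controls the probability of retaining example $i$, so we want it small. We therefore centre each term at a coarser estimate of $s$, add a small constant, and clip at zero. In high dimension, clipping could move almost all of the probability to atypical values of $Y$. We prevent this with a small random set of *guards*.

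---

**Algorithm 1** Stable Gaussian sum

**Input:** vectors $(v_i)_{i\in I}$ with $I\subseteq[m]$, and parameters $m$, $\tau>0$, $B>0$, $\delta\in(0,1)$. All variables $\xi$ are independent standard exponentials taken from the seed.

1. Discard zero vectors, and write $r_i=\|v_i\|$ and $u_i=v_i/r_i$. Set
$$T=\max(1,\lceil\log_2(B/\tau)\rceil),\quad \ell=\ln(10mT/\delta),\quad L=2\sqrt\ell,\quad \tau_t=2^{T-t}\tau.$$
2. Retain the guards $G=\{i:\xi_i\le 8Lr_i/\tau\}$. Set $Y_0=0$.
3. For $t=1,\dots,T$:
   - With $\theta=(Y-Y_{t-1})/\tau_t$, define
   $$a_i(Y)=\frac{r_i}{\tau_t}\big(10L+\langle\theta,u_i\rangle\big)_+,\qquad K=\{Y:|\langle\theta,u_j\rangle|\le3L\text{ for all }j\in G\}.$$
   - For $\mathbf i\subseteq I$, let $Q_{\mathbf i}$ be the measure with density $\mathbf 1_K\prod_{i\in\mathbf i}(e^{a_i}-1)$ relative to $N(0,\tau_t^2\mathbf I)$. Let $W(\mathbf i)$ be its total mass.
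   - Retain the set $\mathbf i_t$ that maximises $W(\mathbf i)/\xi_{t,\mathbf i}$.
   - Draw $Y_t$ from $Q_{\mathbf i_t}/W(\mathbf i_t)$, using a fresh part of the seed.

**Output:** $Y_T$, and its orthogonal projection $\hat Y$ onto the span of $\{v_i:i\in G\cup\mathbf i_T\}$.

---

All the masses are finite and $W(\emptyset)>0$, so the algorithm is well defined on every input.

For KFDA, we first sample a preconditioner. We then run a few preconditioned gradient steps, computing each gradient with Algorithm 1.

---

**Algorithm 2** Stable Kernel Fisher Discriminant Analysis

**Input:** examples with $\|x_i\|\le R$, and parameters $m$, $R$, $\lambda>0$, $\alpha\in(0,1]$, $\delta\in(0,1/2)$.

1. With $C$ a sufficiently large absolute constant, set
$$\bar\ell=C\ln\frac{m(2+R^2/\lambda)}{\alpha\delta},\qquad \tau=\frac{\alpha}{4\sqrt{\bar\ell}},\qquad N=\lceil\log_2(3/\alpha)\rceil.$$
Set $J=\max(1,\lceil\log_2(16R^2/\lambda)\rceil)$, $\lambda_j=2^{J-j}\lambda$ and $M_0=\operatorname{diag}(\lambda_0\mathbf I_D,1)$.
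2. For $j=1,\dots,J$, retain each index independently with probability $p_i=\min(1,60\bar\ell\,\tilde x_i'M_{j-1}^{-1}\tilde x_i/m)$. If none is chosen, return $0$. Otherwise put
$$M_j=\sum_{i\text{ chosen in round }j}\frac{\tilde x_i\tilde x_i'}{mp_i}+\lambda_j\Gamma.$$
3. Set $M=M_J$ and $w_0=0$. For $t=1,\dots,N$, run Algorithm 1 with noise $\tau$, bound $B=4m$ and failure probability $e^{-\bar\ell}$ on
$$v_i=\tfrac1m\big(y_i-\langle w_{t-1},\tilde x_i\rangle\big)M^{-1/2}\tilde x_i.$$
Calling its unprojected output $Y$, put $w_t=M^{-1}(M-\lambda\Gamma)w_{t-1}+M^{-1/2}Y$.

**Output:** $\hat f(x)=\langle\hat w,\tilde x\rangle$, where $\hat w$ is $w_N$ computed with $\hat Y$ in place of $Y$ in the last round.

---

Both algorithms consist of tests, races and updates, so both are stable.

## 4 ERROR ANALYSIS

### 4.1 PRELIMINARIES

We use two published inequalities. Throughout, $\gamma$ is the standard Gaussian measure.

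**Theorem 4.1** ([Maurey, 1991]). *For every closed set $\mathcal C$ with $\gamma(\mathcal C)>0$,*
$$\int \exp\big(\operatorname{dist}(g,\mathcal C)^2/4\big)\,d\gamma(g)\le 1/\gamma(\mathcal C).$$

**Theorem 4.2** (Matrix Bernstein [Tropp, 2012]). *Let $X_i$ be independent centred symmetric $n\times n$ matrices with $\|X_i\|\le c$ and $\|\sum_i\mathbb EX_i^2\|\le\sigma^2$. Then*
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{\sigma^2+ct/3}\Big).$$

The next lemma explains the guards. A linear function of moderate norm that is small on them can be large on only a small part of the data.

**Lemma 4.3.** *Take at most $m$ unit vectors $u_i$ with weights $\nu_i\ge0$, and write $\nu(F)=\sum_{i\in F}\nu_i$. Let $G$ contain each $i$ independently with probability $1-e^{-\kappa\nu_i}$, where $\kappa>0$. Put $|h|_G=\max_{j\in G}|\langle h,u_j\rangle|$, with $|h|_\emptyset=0$. If $\ell\ge\ln 4m$, then with probability at least $1-4me^{-\ell}$, simultaneously for all vectors $h$ and all $\eta>0$,*
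$$\nu\{i:|\langle h,u_i\rangle|>|h|_G+2\eta\}\le\frac{\ell\|h\|^2}{\kappa\eta^2}. \tag{3}$$

*Proof.* Fix a sum $w$ of $n\ge1$ terms of the form $\pm u_i$. The sets $\{i:|\langle w,u_i\rangle|>c\}$, $c\ge0$, are nested. If some of them have weight greater than $n\ell/\kappa$, then $G$ misses the smallest such set with probability at most $e^{-n\ell}$. Unless this happens,
$$\nu\{i:|\langle w,u_i\rangle|>|w|_G\}\le n\ell/\kappa. \tag{4}$$
There are at most $(2m)^n$ sums with $n$ terms. Hence (4) holds for all of them, and all $n$, except with probability $\sum_{n\ge1}(2me^{-\ell})^n\le4me^{-\ell}$.

Now take any $h$ and $\eta$, and start from $w=0$. While some $i$ has $|\langle h-\eta w,u_i\rangle|>\eta$, add $\pm u_i$ to $w$, with the sign of this inner product. Each step decreases $\|h-\eta w\|^2$ by more than $\eta^2$. The process therefore stops after $n\le\|h\|^2/\eta^2$ steps, with $|\langle h-\eta w,u_i\rangle|\le\eta$ for all $i$.

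Every index counted in (3) then satisfies $|\langle\eta w,u_i\rangle|>|h|_G+\eta\ge|\eta w|_G$. If $n=0$ there is no such index. Otherwise (4) gives (3). $\square$

### 4.2 BOUND FOR SUMS OF VECTORS

**Theorem 4.4** (main). *Algorithm 1 is a stable compression scheme. If $\sum_i\|v_i\|\le B$ and $s=\sum_iv_i$, then:*

*(i) the law of $Y_T$ is within total variation distance $\delta$ of $N(s,\tau^2\mathbf I)$;*

*(ii) each index $i$ is retained with probability at most $68\sqrt\ell\,\|v_i\|/\tau+\delta$, where $\ell=\ln(10mT/\delta)$.*

*Moreover, on every input:*

*(iii) $\hat Y$ is a linear combination of retained vectors, and for all vectors $w$ and numbers $c$ and $\epsilon\ge0$,*
$$\mathbb P(|\langle w,\hat Y\rangle-c|>\epsilon)\le2\,\mathbb P(|\langle w,Y_T\rangle-c|>\epsilon).$$

*Proof.* Apply Lemma 4.3 with $\nu_i=r_i/\tau$ and $\kappa=8L$. Write $Y_t=s+\tau_tg_t$, and let
$$\mathcal C=\{g:|\langle g,u_i\rangle|\le L\text{ for all }i\}.$$
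Then $\gamma(\mathcal C^c)\le2me^{-2\ell}\le1/2$. Also $g_0\in\mathcal C$, because $\|g_0\|\le B/\tau_0\le1$.

Consider round $t$. Condition on the past, and suppose that (3) holds and that $g_{t-1}\in\mathcal C$.

*The law of one round.* The race selects $\mathbf i$ with probability proportional to $W(\mathbf i)$. The joint law of $(\mathbf i_t,Y_t)$ is therefore proportional to $Q_{\mathbf i}(dY)$. By (2), the law of $Y_t$ has density proportional to $\mathbf 1_K\exp(\sum_ia_i)$ relative to $N(0,\tau_t^2\mathbf I)$. The same identity gives
$$\mathbb P(i\in\mathbf i_t\mid Y_t)=1-e^{-a_i(Y_t)}\le a_i(Y_t). \tag{5}$$
Since $a_+=a+(-a)_+$, we have
$$\sum_ia_i(Y)=\text{const}+\frac{\langle Y,s\rangle}{\tau_t^2}+b(Y),\qquad b(Y)=\sum_i\frac{r_i}{\tau_t}\big(-10L-\langle\theta,u_i\rangle\big)_+.$$
The linear term moves the mean of the Gaussian to $s$. Thus $g_t$ has density proportional to
$$F(g)=\mathbf 1_K(s+\tau_tg)\,e^{b(s+\tau_tg)}$$
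relative to $\gamma$. In these coordinates, $\theta=g-2g_{t-1}$.

*Inside $\mathcal C$.* If $g\in\mathcal C$, then $|\langle\theta,u_i\rangle|\le3L$ for every $i$. Hence
$$F(g)=1\qquad\text{and}\qquad a_i\le13Lr_i/\tau_t. \tag{6}$$

*Outside $\mathcal C$.* Suppose that $F(g)>0$. Write $g=g^\circ+h$, where $g^\circ$ is the point of $\mathcal C$ nearest to $g$. Then $\theta=\theta^\circ+h$, with $|\langle\theta^\circ,u_i\rangle|\le3L$ for every $i$. Membership of $K$ gives $|h|_G\le6L$. Using $\tau_t\ge\tau$ and then (3),
$$b\le\sum_i\nu_i\big(|\langle h,u_i\rangle|-7L\big)_+=\int_L^\infty\nu\{i:|\langle h,u_i\rangle|>6L+c\}\,dc\le\int_L^\infty\frac{4\ell\|h\|^2}{8Lc^2}\,dc=\frac{\|h\|^2}8.$$
So $F(g)\le\exp(\operatorname{dist}(g,\mathcal C)^2/8)$ everywhere. The Cauchy–Schwarz inequality and Theorem 4.1 now give
$$\int_{\mathcal C^c}F\,d\gamma\le\sqrt{\gamma(\mathcal C^c)/\gamma(\mathcal C)}\le2\sqrt m\,e^{-\ell}.$$
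Since $\int_{\mathcal C}F\,d\gamma\ge1/2$, we conclude that $g_t\notin\mathcal C$ with probability at most $4\sqrt m\,e^{-\ell}$. By (6), the law of $g_t$ given $g_t\in\mathcal C$ is exactly $\gamma(\cdot\mid\mathcal C)$.

*All rounds together.* Let $\mathcal E$ be the event that (3) holds and that every $g_t$ lies in $\mathcal C$. Then
$$\mathbb P(\mathcal E^c)\le(4m+4T\sqrt m)e^{-\ell}\le0.8\,\delta.$$
Given $\mathcal E$, the law of $g_T$ is $\gamma(\cdot\mid\mathcal C)$, which is within $\gamma(\mathcal C^c)\le0.2\,\delta$ of $\gamma$. This proves (i).

By (5) and (6), the probability that $\mathcal E$ occurs and $i$ is retained is at most
$$\frac{8Lr_i}\tau+\sum_{t=1}^T\frac{13Lr_i}{\tau_t}\le\frac{34Lr_i}\tau.$$
This proves (ii).

For (iii), condition on everything up to and including the choice of $\mathbf i_T$. The density of $Q_{\mathbf i_T}$ relative to $N(0,\tau^2\mathbf I)$ depends only on the projection that defines $\hat Y$. So $Y_T-\hat Y$ is a centred Gaussian independent of $\hat Y$. By symmetry, with probability at least $1/2$, adding it does not decrease $|\langle w,\hat Y\rangle-c|$. $\square$

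**Corollary 4.5.** *Let $q_j(z)=\langle w_j,\phi(z)\rangle$, $j=1,\dots,n$, where $\|\phi(z)\|\le1$ and $\|w_j\|\le\rho$. Let $0<\epsilon\le\rho$ and $0<\delta\le1/(2m)$. A stable scheme of expected size*
$$O\Big(\frac\rho\epsilon\ln\frac{mn\rho}{\epsilon\delta}\Big)$$
*returns all $n$ training averages to within $\epsilon$, with probability at least $1-2\delta$.*

*Proof.* Take $v_i=\phi(z_i)/m$, $B=1$ and $\tau=\epsilon/(\rho\sqrt{2\ln(2n/\delta)})$. Return the numbers $\langle w_j,Y_T\rangle$, and apply the Gaussian tail bound to each. $\square$

For the values of a kernel mean at $n$ points, with a kernel bounded by one, we have $\rho=1$. For $n$ arbitrary statistics with values in $[-1,1]$, the choice $\phi=(q_1,\dots,q_n)/\sqrt n$ gives $\rho=\sqrt n$.

### 4.3 BOUND FOR KERNEL FISHER DISCRIMINANT ANALYSIS

**Theorem 4.6.** *Algorithm 2 is a stable compression scheme, and its output has the form*
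$$\hat f(x)=c_0+\sum_{i\in\Lambda}c_i\langle x_i,x\rangle.$$
*On every training set of $m$ examples with $\|x_i\|\le R$, its expected size is*
$$O\big(\bar\ell^{\,2}(d+\sqrt d/\alpha)\big).$$
*For any fixed test input $x_0$, with probability at least $1-\delta$,*
$$|\hat f(x_i)-f^*(x_i)|\le\alpha\sqrt{\operatorname{lev}(x_i)}\qquad\text{for all }i=0,1,\dots,m. \tag{7}$$

*Proof.* *Sparsity.* Let $V$ be spanned by the offset direction and the retained $\tilde x_i$. The range of $M-\lambda\Gamma$ lies in $V$, and $\Gamma V\subseteq V$. As $M$ is positive definite, it follows that $M^{-1}V=V$. By Theorem 4.4(iii), $M^{-1/2}\hat Y$ is a combination of vectors $M^{-1}\tilde x_i$ with $i$ retained. Hence $\hat w\in V$, which is the stated form.

*The preconditioner.* We show that, except with probability $2mJe^{-\bar\ell}$,
$$\tfrac23A_{\lambda_j}\preceq M_j\preceq\tfrac32A_{\lambda_j}\qquad(0\le j\le J). \tag{8}$$
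For $j=0$, this follows from
$$\|M_0^{-1/2}A_{\lambda_0}M_0^{-1/2}-\mathbf I\|\le R^2/\lambda_0+R/\sqrt{\lambda_0}\le5/16.$$
If (8) holds for $j-1$, then $M_{j-1}\preceq3A_{\lambda_j}$. The matrix $A_{\lambda_j}^{-1/2}M_jA_{\lambda_j}^{-1/2}-\mathbf I$ is a sum of independent centred terms, which act on a space of dimension at most $m$. Terms with $p_i=1$ vanish. The others have norm at most
$$\frac{\tilde x_i'A_{\lambda_j}^{-1}\tilde x_i}{mp_i}\le\frac1{20\bar\ell}.$$
The sum of their variances has the same bound, because $\frac1m\sum_i\tilde x_i\tilde x_i'\preceq A_{\lambda_j}$. Theorem 4.2 with $t=1/3$ gives (8) for $j$, except with probability $2me^{-\bar\ell}$. In particular, some index is chosen.

Since $M_{j-1}^{-1}\preceq\frac32A_\lambda^{-1}$, this round retains at most $90\bar\ell d$ examples in expectation.

*The iteration with exact Gaussians.* Condition on a preconditioner satisfying (8). Then $H=M^{-1/2}A_\lambda M^{-1/2}$ has spectrum in $[2/3,3/2]$. Suppose for now that each call returns exactly $\sum_iv_i+\tau g_t$, with independent standard Gaussians $g_t$. By (1), the error $e_t=M^{1/2}(w_t-w^*)$ satisfies
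$$e_t=(\mathbf I-H)e_{t-1}+\tau g_t,\qquad\|e_0\|^2\le3/2.$$
So $e_t$ is Gaussian, with mean of norm at most $2^{-t}\sqrt{3/2}$ and covariance at most $\frac43\tau^2\mathbf I$. It follows that $\langle w_t-w^*,\tilde x\rangle$ has mean at most $\frac32 2^{-t}\sqrt{\operatorname{lev}(x)}$ in absolute value, and variance at most $2\tau^2\operatorname{lev}(x)$.

Except with probability $2(m+1)Ne^{-\bar\ell}$, its deviation from the mean is at most $\frac\alpha2\sqrt{\operatorname{lev}(x)}$ at each of $x_0,\dots,x_m$ in every round. By the choice of $N$, the iterate $w_N$ then satisfies (7).

The mean error has root mean square at most $\|H\|^{1/2}\|e_0\|\le3/2$ on the training set. While the deviation bounds hold, the residuals therefore have root mean square at most $1+\frac32+\frac\alpha2\sqrt d$. By the Cauchy–Schwarz inequality, the input to the next call satisfies
$$\sum_i\|v_i\|\le\sqrt{3d/2}\,\Big(\frac52+\frac\alpha2\sqrt d\Big)\le3.1\sqrt d+0.7\alpha d\le4m. \tag{9}$$

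*The actual iteration.* Whenever (9) holds, Theorem 4.4(i) couples the actual call to the exact one, with failure probability at most $e^{-\bar\ell}$. We couple the rounds in turn. Then (8), (9) and the bound (7) for $w_N$ all hold except with probability
$$p=\big(2mJ+2(m+1)N+N\big)e^{-\bar\ell}.$$
Apply Theorem 4.4(iii) to the last call, conditionally on its past, at each of the $m+1$ inputs. This shows that (7) fails for $\hat f$ with probability at most $2(m+1)p$, which is at most $\delta$ when $C$ is large.

By Theorem 4.4(ii), each call satisfying (9) retains $O(\bar\ell(d+\sqrt d/\alpha))$ examples in expectation. Rounds that follow a failure contribute at most $mp\le1$ in total. Since $J$ and $N$ are $O(\bar\ell)$, the size bound follows. $\square$

The root mean square error on the training set is at most $\alpha\sqrt d$. Given $d$, the choice $\alpha=\epsilon/\sqrt d$ therefore yields error $\epsilon\le1$ from $\tilde O(d/\epsilon)$ examples.

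The choice $\alpha=m^{-1/2}$ needs no knowledge of $d$ and retains $\tilde O(\sqrt{dm})$ examples. The right side of (7) is then the posterior standard deviation in the Gaussian process model for (1) with unit noise variance.

The guarantee carries over to conditional probabilities on test data. Let $\hat\pi$ and $\pi^*$ be $(1+\hat f)/2$ and $(1+f^*)/2$, clipped to $[0,1]$. Integrating (7) against any test distribution $P$ gives
$$\mathbb E\int(\hat\pi-\pi^*)^2\,dP\le\frac{\alpha^2}4\int\operatorname{lev}\,dP+\delta.$$

### 4.4 BOUND FOR THE MEAN IN NORM

The analysis of Diethe et al. [2009] measures the error of a mean in the norm of the feature space. In this norm the best accuracy depends on the kernel. We consider $\mu=\frac1m\sum_iy_ix_i$, the vector in the numerator of their Fisher quotient.

For a compact set $\mathcal X\ne\{0\}$ of feature vectors, define
$$\Delta(k)=\max_{n\le k}\ \max_{x_1,\dots,x_n\in\mathcal X}\ \sqrt n\,\big(\det[\langle x_i,x_j\rangle]\big)^{1/(2n)}.$$
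This is a Euclidean form of the determinant bound of Lovász et al. [1986]. With $R=\max_{\mathcal X}\|x\|$, Hadamard's inequality gives $R\le\Delta(k)\le R\sqrt k$.

**Proposition 4.7.** *Let $k=2^J\ge2$. There is a stable scheme that, on every training set of $m$ examples from $\mathcal X$, has expected size $O(k\ln k\sqrt{\ln mk})$ and returns $\hat\mu$ with*
$$\mathbb E\|\hat\mu-\mu\|^2=O\big(\Delta(k)^2\ln k/k^2\big).$$

*Proof.* Write $\Delta=\Delta(k)$. Draw $k$ independent uniform examples, each by a race among singletons. Let $h_n$ be the distance of the $n$th input from the span of the earlier ones.

The product of any $n$ of the numbers $h_j^2$ is at most the corresponding Gram determinant, and hence at most $(\Delta^2/n)^n$. So the $n$th largest of them is at most $\Delta^2/n$, and their sum is at most $\Delta^2\ln(ek)$. Since $\mathbb Eh_n^2$ is nonincreasing in $n$,
$$\mathbb Eh_n^2\le\Delta^2\ln(ek)/n. \tag{10}$$

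Let $V_j$ be the span of the first $2^j-1$ draws. Let $\Pi_j$ project onto $V_{j+1}\cap V_j^\perp$, which has dimension at most $2^j$. Put $U=\sum_{j=0}^{J-1}2^{j/2}\Pi_j$. Run Algorithm 1 with
$$v_i=y_iUx_i/m,\qquad\tau=\Delta/k,\qquad B=R\sqrt k,\qquad\delta=1/(mk^2).$$
By (10), $\mathbb E\sum_i\|v_i\|\le\Delta\sqrt{J\ln(ek)}$. Theorem 4.4(ii) then gives the size bound.

Estimate the component of $\mu$ in $V_J$ by $U^+Y_T$, where $U^+$ is the pseudoinverse. For an exact Gaussian output, the mean squared error is $\tau^2\operatorname{tr}((U^+)^2)\le J\tau^2$. Estimate the orthogonal component by averaging over $k$ further uniform draws. By (10), this has mean squared error at most $\Delta^2\ln(ek)/k^2$.

Add the two estimates and project onto the ball of radius $R$. The total variation error then contributes at most $4R^2\delta\le4\Delta^2/k^2$. $\square$

## 5 LOWER BOUNDS

We first show that the retention probabilities in Theorem 4.4 are nearly optimal, example by example.

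**Proposition 5.1.** *Suppose that the output of a stable scheme is within total variation $\delta$ of $N(s,\tau^2\mathbf I)$ on a data set, and within $\delta$ of $N(s-v_i,\tau^2\mathbf I)$ when example $i$ is deleted. Then it retains $i$ with probability at least $\frac13\min(1,\|v_i\|/\tau)-2\delta$.*

*Proof.* With a common seed, the two outputs agree unless $i$ is retained. The two Gaussians are at distance $2\Phi(\|v_i\|/(2\tau))-1\ge\frac13\min(1,\|v_i\|/\tau)$, where $\Phi$ is the normal distribution function. $\square$

The remaining bounds apply to every stable scheme, whatever the law of its output.

**Lemma 5.2.** *Fix the inputs and divide $[m]$ into $n$ groups. Draw $\sigma$ uniformly from $\{-1,1\}^n$. Given $\sigma$, draw independent labels with mean $\beta\sigma_j$ in group $j$, where $0<\beta\le1$. Let $Z$ be the output of a stable scheme whose size has expectation at most $k$. Then $\Xi=\mathbb E\operatorname{Cov}(\sigma\mid Z)$ satisfies*
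$$0\preceq\Xi\preceq\mathbf I,\qquad\operatorname{tr}(\mathbf I-\Xi)\le4\beta k.$$
*For every matrix $X$, any estimate of $X\sigma$ from $Z$ has mean squared error at least $\operatorname{tr}(X'X\Xi)$.*

*Proof.* Let $k_j(\sigma)$ be the expected number of examples retained from group $j$. Take $\sigma$ and $\bar\sigma$ differing only in coordinate $j$. Couple their labels by thresholding common uniform variables. Given either sample, each label in group $j$ differs in the other with probability at most $2\beta/(1+\beta)\le2\beta$.

If neither run retains an index at which the labels differ, then both outputs equal the output on the common subsample. The total variation distance between the two output laws is therefore at most $2\beta(k_j(\sigma)+k_j(\bar\sigma))$.

The average of this distance over $\sigma$ equals $\mathbb E|\mathbb E[\sigma_j\mid Z,\sigma_{-j}]|$. By Jensen's inequality, this is at least $\mathbb E|\mathbb E[\sigma_j\mid Z]|\ge\mathbb E(\mathbb E[\sigma_j\mid Z])^2$. Summing over $j$ gives $\mathbb E\|\mathbb E[\sigma\mid Z]\|^2\le4\beta k$.

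The matrix $\mathbf I-\Xi$ is the second moment matrix of $\mathbb E[\sigma\mid Z]$, which proves the first claim. The second holds because conditional expectation minimises squared error. $\square$

**Proposition 5.3.** *Let $0<\epsilon\le1/6$, let $m\ge n/\epsilon^2$ be a multiple of $n$, and let $0<\lambda\le\epsilon^2/n$. Take as inputs $m/n$ copies of each of $n$ orthonormal vectors, so that $d\le n$. Suppose that, for every labelling, a stable scheme reproduces the fitted values of KFDA to root mean square error $\epsilon$ with probability at least $15/16$. Then on some labelling its expected size is at least $n/(48\epsilon)$.*

*Proof.* Use Lemma 5.2 with $\beta=6\epsilon$, and let $k$ be the largest expected size over all labellings. Measure distances in root mean square over the training inputs.

The group averages of the labels are the unpenalised least squares fit, and they are attained with penalty at most $\lambda n\le\epsilon^2$. Hence $f^*$ is within $\epsilon$ of them. Their expected squared distance from $\beta\sigma$ is at most $n/m\le\epsilon^2$.

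Divide the $n$ predictions of the scheme by $\beta$ and clip them to $[-1,1]$, obtaining $\hat\sigma$. Separating success from failure gives
$$\frac{\operatorname{tr}\Xi}n\le\frac{\mathbb E\|\hat\sigma-\sigma\|^2}n\le\frac{(3\epsilon)^2}{\beta^2}+\frac4{16}=\frac12.$$
Therefore $4\beta k\ge n/2$. $\square$

**Proposition 5.4.** *Let $k\ge1$ be an integer and $m\ge(400k)^2$. Suppose that a stable scheme has expected size at most $k$ on every training set of $m$ examples from $\mathcal X$. Then on some such set its output satisfies*
$$\big(\mathbb E\|\hat\mu-\mu\|^2\big)^{1/2}\ge\frac{\Delta(k)}{400k}.$$

*Proof.* Take $x_1,\dots,x_n$ attaining $\Delta=\Delta(k)$. Let $\zeta_1\ge\dots\ge\zeta_n$ be the eigenvalues of their Gram matrix, so that $\prod_i\zeta_i=(\Delta^2/n)^n$. Put $r=\lfloor n/2\rfloor$.

The product $\zeta_1\cdots\zeta_r$ is at most the sum of the principal minors of order $r$, and hence at most $2^n(\Delta^2/r)^r$. Here zeroth powers are read as $1$. Thus
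$$\zeta_{r+1}^{\,n-r}\ge(\Delta^2/n)^{n-r}\,2^{-n}(r/n)^r.$$
Since $(r/n)^r\ge e^{-n/e}$ and $n-r\ge n/2$, we obtain $\zeta_{r+1}\ge\Delta^2/(9n)$.

Use $m_j\ge m/(2n)$ copies of $x_j$, with $\sum_jm_j=m$, and apply Lemma 5.2 with $\beta=n/(16k)$. Then $\operatorname{tr}(\mathbf I-\Xi)\le n/4$. Let $X$ have columns $m_jx_j/m$. At least $n/2$ eigenvalues of $X'X$ are at least $\Delta^2/(36n^3)$, so
$$\mathbb E\|\hat\mu-\beta X\sigma\|^2\ge\beta^2\,\frac{\Delta^2}{36n^3}\Big(\frac n2-\frac n4\Big)=\Big(\frac\Delta{192k}\Big)^2.$$
Finally, $\mathbb E\|\mu-\beta X\sigma\|^2\le R^2/m\le(\Delta/(400k))^2$. The triangle inequality proves the bound on average over the labels, and hence for some labelling. $\square$

## 6 CONCLUSIONS

We have shown that a noisy sum of vectors can be made to depend on a small, explicitly identified set of examples. Up to a logarithmic factor, an example needs to be retained only as often as its own deletion must change the output. Consequently, regularised KFDA and its conditional probabilities can be reproduced to statistical accuracy by a kernel expansion in $\tilde O(\sqrt{dm})$ examples, and any or all of the other examples can be deleted without effect. Stable steps compose, so the construction also applies to other methods that read their data through a few noisy sums of bounded vectors.

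The main limitation is computational. Each race ranges over exponentially many sets, and we do not know whether the same sizes can be attained in polynomial time. We also do not know whether the factor $\sqrt\ell$ in Theorem 4.4 is necessary. Finally, $n$ statistics chosen in advance cost only a factor of about $\sqrt n$ in Corollary 4.5. An analogue for adaptively chosen statistics would extend this saving to long greedy procedures such as Matching Pursuit.
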